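# A short proof of the facet bound for Hausdorff methods of polyhedral approximation

Claude

*Autonomous unpublished manuscript*

**Abstract** Hausdorff methods approximate a convex body in $\mathbf R^d$ by inscribed polytopes, adding one vertex at a time. For bodies with a twice continuously differentiable boundary and positive principal curvatures, a theorem of Efremov and Kamenev bounds the upper limit of the increase in the number of facets per iteration. This note gives a short, self-contained proof of that theorem for all $d\ge2$ and all values of the Hausdorff constant $\gamma$. The proof uses Taylor's formula, a comparison of volumes of Euclidean balls and linear algebra. It yields a smaller bound, which depends only on $d$ and $\gamma$.

**Keywords** Polyhedral approximation · Hausdorff methods · Number of facets · Estimation refinement method

## 1 Introduction

In a convex multiobjective problem, the Pareto frontier can be displayed by approximating the set of feasible criterion vectors with a polytope and drawing two-dimensional slices, see Lotov et al. (2004). A standard tool for the approximation is the Estimation Refinement (ER) method of Bushenkov and Lotov (1982). It solves an optimization problem for each facet that it creates, so its cost is governed by the number of facets.

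Kamenev (1992) introduced the class of Hausdorff methods, and Kamenev (1994) showed that it contains ER. For smooth bodies of positive curvature, Efremov and Kamenev (2002) estimated the error of these methods in terms of the number of vertices. The passage from vertices to facets is Theorem 1 of Efremov and Kamenev (2009). It bounds the asymptotic increase in the number of facets per iteration in terms of the dimension, the constant $\gamma$ of the method and the ratio of the extreme principal curvatures. That paper proves the case of a ball with $\gamma=1$ and describes the general proof as much more complicated. General smooth bodies are treated in Efremov and Kamenev (2011), and the ball is studied further in Kamenev (2014). The full text of the fourteen-page article of 2011 was not available to me. The comparisons below are therefore with the 2009 paper, and I claim no priority for the improved constant.

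The proof given here keeps the plan of Efremov and Kamenev (2009): the vertices near the new point are few, because they lie in a small region and are well separated. Two other known ideas make this plan short in the general case. The first is to measure distances by the second fundamental form, as in Schneider (1981) and Gruber (1993), see also Clarkson (2006). Since the theorem concerns an upper limit, this form is needed at just one accumulation point of the added vertices. The packing then takes place in a Euclidean space, and no geodesics, surface areas or curvature estimates are required. The second idea is the counting argument of Seidel (1995) for the asymptotic upper bound theorem. It is proved below in a form that needs no general position assumption.

Section 2 fixes the notation and recalls the ER method. Section 3 contains the theorem, its proof and the consequences for ER. Section 4 concludes.

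## 2 The approximation problem and the ER method

### 2.1 Bodies and inscribed polytopes

Let $d\ge2$. Denote by $\mathcal C^2$ the class of compact convex bodies in $\mathbf R^d$ whose boundary is twice continuously differentiable and has positive principal curvatures. For $C\in\mathcal C^2$, let $\kappa\ge1$ be the ratio of the largest principal curvature on $\partial C$ to the smallest one. Let $\mathcal P(C)$ be the class of convex polytopes with vertices on $\partial C$. The numbers of vertices and facets of $P$ are $m^t(P)$ and $m^f(P)$.

Write $\rho$ for the distance from a point to a set, $\delta$ for the Hausdorff distance, and $g(u,C):=\max_{y\in C}\langle u,y\rangle$ for the support function. For $P\in\mathcal P(C)$ and every unit vector $u$,

$$g(u,C)-g(u,P)\le\delta(P,C).\tag{1}$$

### 2.2 The ER method

The method starts with a $d$-dimensional polytope $P^0\in\mathcal P(C)$. The stopping rule is omitted here, since the results are asymptotic. An iteration has two steps.

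*Step 1.* Among the outer unit normals to the facets of $P^n$, take a normal $u_n$ with the largest gap $g(u,C)-g(u,P^n)$.

*Step 2.* Take a maximizer $p_n$ of $\langle u_n,\cdot\rangle$ on $C$ and put $P^{n+1}:=\operatorname{conv}(P^n\cup\{p_n\})$.

## 3 Estimates of the number of facets

### 3.1 Hausdorff sequences

Let $C\in\mathcal C^2$, $P^0\in\mathcal P(C)$ and $P^{n+1}=\operatorname{conv}(P^n\cup\{p_n\})$ with $p_n\in\partial C$. The errors $\delta_n:=\delta(P^n,C)$ are positive and nonincreasing. The sequence is an $H(\gamma,C)$-*sequence*, where $\gamma>0$, if

$$\delta(P^n,P^{n+1})=\rho(p_n,P^n)\ge\gamma\delta_n.\tag{2}$$

The usual definition requires (2) for all $n>0$. Here it is enough that it holds for all large $n$. Necessarily $\gamma\le1$. Put

$$q:=d-1,\qquad k:=\lfloor q/2\rfloor,\qquad \beta:=1-\sqrt{1-\gamma}\in(0,1].$$

The least error of a polytope in $\mathcal P(C)$ with at most $N$ vertices is asymptotic to $A(C)N^{-2/q}$ for a constant $A(C)>0$, see Schneider (1981) and Gruber (1993). Efremov and Kamenev (2002) showed that every $H(\gamma,C)$-sequence satisfies

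$$\limsup_{n\to\infty}\delta_n\,[m^t(P^n)]^{2/q}\le\frac{2A(C)}{\beta^2}.\tag{3}$$

These two results serve only to convert facet counts into convergence rates. The proof of Theorem 1 does not use them.

### 3.2 Main result

Let $f(n):=m^f(P^{n+1})-m^f(P^n)$, and let $\nu(n)$ be the number of facets of $P^{n+1}$ that contain $p_n$. Theorem 1 of Efremov and Kamenev (2009) states that $\limsup f(n)\le\overline f(C,\gamma)$, where

$$\overline f(C,\gamma):=\binom{M}{q},\qquad M:=6^q\beta^{-q/2}\kappa^{5q/2}.$$

The following theorem contains that statement, even if a non-integer $M$ is rounded down.

**Theorem 1** *Let $C\in\mathcal C^2$, let $\{P^n\}$ be an $H(\gamma,C)$-sequence, and put $K(d,\gamma):=2(1+4/\beta)^{qk}$. Then, for all sufficiently large $n$,*

$$f(n)\le\nu(n)\le K(d,\gamma)<\overline f(C,\gamma).$$

**Corollary 1** *Under the same assumptions,*

$$\limsup_{n\to\infty}\delta_n\,[m^f(P^n)]^{2/q}\le\frac{2K(d,\gamma)}{\beta^2}A(C).$$

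*Proof of Theorem 1* By (2), $\gamma\delta_n\le|p_n-p_i|$ for large $n$ and all $i<n$. Since $\{p_n\}$ has a convergent subsequence and $\delta_n$ is monotone, $\delta_n\to0$. In particular, $P^n$ is $d$-dimensional for large $n$. A facet of $P^{n+1}$ that misses $p_n$ is then a facet of $P^n$, so $f(n)\le\nu(n)$.

**(a) Depth below a tangent plane.** Let $u(x)$ be the outer unit normal at $x\in\partial C$. Every unit vector is such a normal. For $x,y\in\partial C$ put

$$h(x,y):=\langle u(x),x-y\rangle\ge0.$$

This function is continuous. It vanishes only for $x=y$, because $\partial C$ contains no segment. By compactness,

$$h(x,y)\to0\quad\text{implies}\quad|x-y|\to0.\tag{4}$$

For each $z\in\partial C$ there is a linear map $L:\mathbf R^d\to\mathbf R^q$ such that

$$|Lx-Ly|=(1+o(1))\sqrt{h(x,y)}\quad\text{as }x,y\to z\text{ in }\partial C.\tag{5}$$

To see this, take $z$ as the origin and let $x'$ denote the projection of $x$ onto the tangent plane at $z$. Near $z$, the body lies above the graph of a $C^2$ function $\varphi$ with $\nabla\varphi(0)=0$ and $\nabla^2\varphi(0)$ positive definite. By Taylor's formula,

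$$h(x,y)=\frac{\varphi(y')-\varphi(x')-\langle\nabla\varphi(x'),y'-x'\rangle}{\sqrt{1+|\nabla\varphi(x')|^2}}=\frac{1+o(1)}2\,\langle\nabla^2\varphi(0)(y'-x'),y'-x'\rangle.$$

Thus $Lx:=(\tfrac12\nabla^2\varphi(0))^{1/2}x'$ satisfies (5).

**(b) Counting vertices.** Let $V_n$ be the set of all vertices of the facets of $P^{n+1}$ that contain $p_n$. The claim is that

$$|V_n|\le(1+4/\beta)^q\quad\text{for all large }n.\tag{6}$$

Otherwise there are an integer $N>(1+4/\beta)^q$ and a subsequence along which $|V_n|\ge N$ and $p_n$ tends to a point $z$. All limits below are taken along this subsequence, and $L$ is the map associated with $z$. For each $n$, list $N$ distinct points of $V_n$ in the order in which they entered the construction, with vertices of $P^0$ first.

Let $v=v(n)$ be the point at a fixed position of the list. Choose $x\in\partial C$ so that $u(x)$ is the outer normal to a facet of $P^{n+1}$ containing $v$ and $p_n$. By (1),

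$$h(x,v)=h(x,p_n)\le\delta_{n+1}\le\delta_n.$$

Hence (4) gives first $x\to z$ and then $v\to z$. By (5) and the triangle inequality,

$$|Lv-Lp_n|\le(2+o(1))\sqrt{\delta_n}.\tag{7}$$

Now let $v$ and $w$ be the points at two fixed positions, with $v$ earlier. They are distinct and $|v-w|\to0$, so any fixed finite set contains both for only finitely many $n$. Therefore, for large $n$, we have $w=p_j$ and $v\in P^j$, where $j\le n$ and $j\to\infty$.

Let $u$ be the unit vector pointing to $w$ from its nearest point in $P^j$. This time choose $x\in\partial C$ with $u(x)=u$. By (2), (1) and $v\in P^j$, respectively,

$$\langle u,w\rangle\ge g(u,P^j)+\gamma\delta_j,\qquad\langle u,x\rangle\le g(u,P^j)+\delta_j,\qquad\langle u,v\rangle\le g(u,P^j).$$

Subtraction gives

$$a:=h(x,w)\le(1-\gamma)\delta_j,\qquad h(x,v)\ge a+\gamma\delta_j.$$

Again $x\to z$ by (4). So (5) and the triangle inequality yield

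$$|Lv-Lw|\ge(1-o(1))\sqrt{a+\gamma\delta_j}-(1+o(1))\sqrt a.$$

Both roots are at most $\sqrt{\delta_j}$. Their difference decreases in $a$ and equals $\beta\sqrt{\delta_j}$ at $a=(1-\gamma)\delta_j$. Since $\delta_j\ge\delta_n$,

$$|Lv-Lw|\ge(\beta-o(1))\sqrt{\delta_n}.\tag{8}$$

By (7) and (8), the $N$ points $(Lv-Lp_n)/\sqrt{\delta_n}$ in $\mathbf R^q$ are the centres of disjoint open balls of radius $\beta/2-o(1)$ inside a ball of radius $2+\beta/2+o(1)$. Comparing volumes and passing to the limit gives $N\le(1+4/\beta)^q$. This contradiction proves (6).

**(c) Counting facets.** This step adapts the argument of Seidel (1995). Fix a large $n$, move the origin to $p_n$, and take an interior point $e$ of $P^{n+1}$. For each facet $F\ni0$ of $P^{n+1}$, scale its outer normal $u_F$ so that $\langle u_F,e\rangle=-1$. These normals are distinct, so there is a vector $c$ for which the numbers $\langle u_F,c\rangle$ are distinct.

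Given such a facet $F$, choose linearly independent vertices $v_1,\dots,v_q$ of $F$ and write $c=\lambda_0e+\sum_{i=1}^q\lambda_iv_i$. For every facet $G\ni0$,

$$\langle u_G,c\rangle-\langle u_F,c\rangle=\sum_{i=1}^q\lambda_i\langle u_G,v_i\rangle,\qquad\text{where all }\langle u_G,v_i\rangle\le0.\tag{9}$$

Among $\lambda_1,\dots,\lambda_q$ there are $\lceil q/2\rceil$ that are all nonnegative or all nonpositive. Let $I(F)\subset V_n$ consist of the $k$ vertices $v_i$ with the remaining indices. If $G\supset I(F)$, the terms of (9) with these remaining indices vanish. The sum is therefore nonpositive for all such $G$, or nonnegative for all such $G$.

Thus $F$ is the unique maximizer or the unique minimizer of $\langle u_G,c\rangle$ among the facets $G$ that contain $I(F)\cup\{0\}$. At most two facets can therefore have the same set $I(F)$. By (6),

$$\nu(n)\le2|V_n|^k\le K(d,\gamma).$$

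**(d) Comparing the constants.** We have $\lfloor M\rfloor\ge M/2\ge q$, $2q\le2^q$ and $\kappa\ge1$. Hence

$$\overline f(C,\gamma)\ge\binom{\lfloor M\rfloor}{q}\ge\Big(\frac{\lfloor M\rfloor}{q}\Big)^q\ge\Big(\frac M{2^q}\Big)^q\ge(9/\beta)^{q^2/2}.$$

If $q=1$, the right side is at least $3$, while $K(d,\gamma)=2$. If $q\ge2$, then $(9/5)^{q^2/2}>2$, and so $K(d,\gamma)\le2(5/\beta)^{q^2/2}<(9/\beta)^{q^2/2}$. □

*Proof of Corollary 1* Every point of $\partial C$ is extreme, so no vertex is ever lost and $m^t(P^n)=n+O(1)$. Theorem 1 gives $m^f(P^n)\le K(d,\gamma)\,n+O(1)$. For $d\ge3$ the claim follows from (3), since $K(d,\gamma)^{2/q}\le K(d,\gamma)$. For $d=2$ it follows from (3) and $m^f=m^t$. □

### 3.3 Consequences for ER

Kamenev (1994) showed that, for $C\in\mathcal C^2$ and each $\gamma\in(0,1)$, a sequence generated by ER satisfies (2) from some index on. Put $K_d:=K(d,1)=2\cdot5^{qk}$. Letting $\gamma\to1$ in Theorem 1 and Corollary 1 gives the following result.

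**Theorem 2** *If $\{P^n\}$ is generated by ER for $C\in\mathcal C^2$, then*

$$\limsup_{n\to\infty}\nu(n)\le K_d,\qquad\limsup_{n\to\infty}\delta_n\,[m^f(P^n)]^{2/q}\le2K_dA(C).$$

Let $s(n)$ be the number of evaluations of the support function of $C$ needed for the facets of $P^0,\dots,P^n$. Each evaluation is assumed to return the value and a maximizer, and both are stored.

**Theorem 3** *Under the assumptions of Theorem 2, $s(n)\le K_d\,n+O(1)$. In particular, $s(n)\le m^f(P^0)+\overline f(C,1)\,n$ for all sufficiently large $n$.*

*Proof* When $p_i$ is added, only the facets containing $p_i$ can require a new evaluation. Thus $s(n)\le m^f(P^0)+\sum_{i<n}\nu(i)$. Since $\nu(i)$ is an integer, Theorem 2 gives $\nu(i)\le K_d$ for large $i$. The last assertion follows from $K_d<\overline f(C,1)$. □

## 4 Conclusions

The facet theorem for Hausdorff sequences and bodies in $\mathcal C^2$ follows from two elementary counts. The first is a Euclidean packing at one accumulation point. For $\gamma=1$ it gives, for every such body, the number $5^{d-1}$ that Efremov and Kamenev (2009) obtained for the ball.

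The second count describes a facet by $\lfloor(d-1)/2\rfloor$ vertices and a choice between a maximum and a minimum. This is what secures the stated dependence on $\gamma$. Counting all $(d-1)$-element subsets of $V_n$ would give only the order $\beta^{-(d-1)^2}$, whereas the theorem requires $\beta^{-(d-1)^2/2}$.

The resulting bound does not involve the curvatures. The iteration from which it holds may depend on the body and on the sequence, and, as in the original statement, it is not estimated.
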